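# Epitomizers for total learners

Claude

*Autonomous unpublished manuscript*

Case & Kötzing showed that a learning criterion is epitomized exactly by its complete sets, and that self-learning sets provide epitomizers when learners may be partial. They left open the case of total learners. We give one linear time learner whose learnable set epitomizes total learning for a broad family of criteria, including full-information, iterative and transductive learning, with or without consistency and conservativeness. We characterize the criteria that have epitomizers under resource-bounded reductions, and show that for them the maps $y\mapsto 2y$ and $y\mapsto 2y+1$ already suffice. This also strengthens the result for partial learners. Finally, we decide which kinds of epitomizers exist for each of 36 standard criteria, for both total and polynomial time learners.

**Keywords: inductive inference; epitomizers; total learners; complete sets; polynomial time learning**

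## 1. Introduction

Turing [1] constructed a machine that simulates all machines, and he showed that the machines that never stall cannot be effectively listed. This study concerns the effect of these two facts on learning in the limit.

In the setting of Gold [2], a learner receives the values $g(0),g(1),\dots$ of a computable function and conjectures programs for $g$. After $1,2,4$, say, it may propose the powers of two, and withdraw the proposal on seeing $7$. A learning criterion specifies which learners are allowed, what they remember and when they succeed.

Building on Freivalds *et al.* [3], Case & Kötzing [4] studied *epitomizers*. An epitomizer of a criterion $I$ is an $I$-learnable set that witnesses every separation of $I$ from a criterion that is robust under a given set of operators. The fewer the operators, the stronger the epitomizer. Their fundamental epitomization theorem [4, theorem 3.7] identifies epitomizers with complete sets. Their existence theorem [4, theorem 6.6] supplies one for every data normal, computably robust criterion that admits all partial learners. Its reductions recode function values by maps computable and invertible in linear time.

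The learner in that theorem runs its data as programs, so it is not total. The extension to total learners is raised in [4, §1 and footnote 49]. The closest further work we know is the self-learning technique for languages [5], and the hybrid operator recursion theorem of [6], which handles particular complexity-bounded learners. Totality is sometimes free, by Pitt's delaying technique [7], but it is known to restrict iterative language learning [8,9].

We obtain the following results.

(a) Total learning has epitomizers under computable element-wise operators, for a wide range of memory models and success conditions. One linear time learner defines all of them (theorem 4.1). The hypotheses of [4] alone do not suffice for total learners (proposition 4.3).

(b) A data normal, computably robust criterion, with partial or with total learners, has an epitomizer under subrecursive operators iff it is covered by a computable list of admissible learners. In that case it has one under the operators that merely append or delete binary digits (theorem 5.1). For partial learners, we determine exactly which monoids of total value recodings suffice (theorem 5.2).

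(c) For exactly 21 of the 36 standard criteria with total learners, the reductions in (a) must depend on the position of a datum and cannot be confined to any subrecursive class (theorem 6.2). With polynomial time learners and reductions, exactly 33 of the 36 have epitomizers (theorem 6.3).

Sections 2 and 3 contain definitions, and §§4–6 prove (a)–(c). We do not treat language learning, or requirements such as reliability that constrain a learner on functions it does not learn.

## 2. Mathematical preliminaries

### (*a*) *Notation and definitions*

We write $\mathcal P$, $\mathcal R$, $\mathbf{PF}$ and $\mathbf{LinF}$ for the partial computable, total computable, polynomial time and linear time functions. Time is measured on multi-tape Turing machines, and $|x|$ is the binary length of $x$. We let $g[i]=(g(0),\dots,g(i-1))$. Tuples are coded and decoded in linear time, and $1^t$ is $t$ in unary.

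We use the Turing machine programming system $\varphi$ of [4,10]. By [4, (2.1)], there is a one-to-one $s$, computable and invertible in linear time, with
$$\varphi_{s(c,x)}(y)=\varphi_c(x,y).$$
We fix a universal machine $U$ that simulates each program with polynomial overhead. Its running time on program $a$ and input $v$ is $\Phi(a,v)$. The symbol $?$ stands for the absence of a conjecture, and $\varphi_?$ is nowhere defined.

By diagonalization, no uniformly decidable family contains all decidable sets.

### (*b*) *Learning in the limit*

A *learning criterion* is a triple $I=(\mathcal C,\beta,\delta)$. Here $\mathcal C\subseteq\mathcal P$ is the set of admissible learners, $p=\beta(h,g)$ is the sequence of conjectures of $h$ on $g$, and $\delta$ is the set of successful pairs $(p,g)$. Let
$$I(h)=\{g\in\mathcal R\mid(\beta(h,g),g)\in\delta\}.$$
The subsets of the sets $I(h)$ with $h\in\mathcal C$ are *$I$-learnable*; they form $\mathfrak S(I)$. We always let $p(0)=\,?$, which is the normalization in [4, definition 6.5(c)].

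In round $i\ge1$, the operators $\mathbf G$, $\mathbf{It}$ and $\mathbf{Td}$ let $p(i)$ be, respectively,
$$h(g[i]),\qquad h(i-1,g(i-1),p(i-1)),\qquad h(i-1,g(i-1)).$$
The following acceptance criteria all require $p$ to be total.

- $\mathbf{Ex}$: $p$ converges to a program for $g$.
- $\mathbf{Bc}$: $\varphi_{p(i)}=g$ for all but finitely many $i$.
- $\mathbf{Fin}$: $p$ takes exactly one value other than $?$, and this is a program for $g$.
- $\mathbf{Pcp}$ (consistency): $g[i]\subseteq\varphi_{p(i)}$ for all $i$.
- $\mathbf{Conv}$: if $p(i+1)\ne p(i)$, then $g[i+1]\not\subseteq\varphi_{p(i)}$.

The last two are indexed as in the proofs of [4, theorems 5.6 and 5.7]. Juxtaposition denotes intersection.

A pair $(\beta,\delta)$ is *standard* iff $\beta\in\{\mathbf G,\mathbf{It},\mathbf{Td}\}$ and $\delta$ is one of $\mathbf{Ex},\mathbf{Bc},\mathbf{Fin}$, intersected with neither, one or both of $\mathbf{Pcp},\mathbf{Conv}$. This gives 36 pairs, counting repetitions such as $\mathbf{ConvBc}=\mathbf{ConvEx}$. Note that $\mathbf{ConvFin}$ accepts just the sequences $?,\dots,?,e,e,\dots$ with $\varphi_e=g$, and $\mathbf{PcpFin}$ just those among them with a single $?$.

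## 3. Concept definitions

For $u\in\mathcal P$, let $\Theta_u(g)=\lambda x.\,u(x,g(x))$. For $\mathcal F\subseteq\mathcal P$, the *element-wise* and the *value* operators over $\mathcal F$ are
$$\mathfrak C_{\rm ew}^{\mathcal F}=\{\Theta_u\mid u\in\mathcal F\},\qquad \mathfrak C_{\rm val}^{\mathcal F}=\{\lambda g.\,u\circ g\mid u\in\mathcal F\}.$$
Let $\mathfrak C_{\rm bit}$ consist of the compositions of the value operators given by $y\mapsto2y$, $y\mapsto2y+1$ and $y\mapsto\lfloor y/2\rfloor$.

**Definition 3.1 ([4]).** Let $\mathfrak C$ be a set of operators and $\mathcal S\subseteq\mathcal R$. The set $\mathrm{LInv}(\mathfrak C;\mathcal S)$ consists of all $\Theta\in\mathfrak C$ with $\Theta(\mathcal S)\subseteq\mathcal R$ for which some $\hat\Theta\in\mathfrak C$ satisfies $\hat\Theta(\Theta(g))=g$ for all $g\in\mathcal S$.

(a) $\mathcal S\le^{\mathfrak C}\mathcal S_0$ iff $\Theta(\mathcal S)\subseteq\mathcal S_0$ for some $\Theta\in\mathrm{LInv}(\mathfrak C;\mathcal S)$. An $I$-learnable set is *complete* for $I$ iff every $I$-learnable set reduces to it.

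(b) $I$ is *$\mathfrak C$-robust* iff $\Theta(\mathcal S)\in\mathfrak S(I)$ whenever $\mathcal S\in\mathfrak S(I)$ and $\Theta\in\mathrm{LInv}(\mathfrak C;\mathcal S)$.

(c) $\mathcal S_0\in\mathfrak S(I)$ *$\mathfrak C$-epitomizes* $I$ iff $\mathfrak S(I)\subseteq\mathfrak S(I')$ for every $\mathfrak C$-robust $I'$ with $\mathcal S_0\in\mathfrak S(I')$.

We recall the fundamental epitomization theorem with its proof, to make clear that $I$ itself need not be robust.

**Theorem 3.2 (Case & Kötzing).** *Let $\mathfrak C$ be countable, closed under composition and contain the identity. Then $\mathcal S_0$ $\mathfrak C$-epitomizes $I$ iff it is $\le^{\mathfrak C}$-complete for $I$.*

*Proof.* Suppose $\mathcal S_0$ is complete and learnable under a robust $I'$. If $\Theta$ reduces $\mathcal S$ to $\mathcal S_0$ with inverse $\hat\Theta$, then $\Theta(\mathcal S)\in\mathfrak S(I')$ and $\hat\Theta\in\mathrm{LInv}(\mathfrak C;\Theta(\mathcal S))$. Hence $\mathcal S\in\mathfrak S(I')$.

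Conversely, list all pairs $(\Theta_k,\hat\Theta_k)$ from $\mathfrak C$. Define $I'$ so that the learner with constant value $k$ succeeds exactly on the $g$ with $\Theta_k(g)\in\mathcal S_0$ and $\hat\Theta_k(\Theta_k(g))=g$, and other learners never succeed. Then $\mathfrak S(I')=\{\mathcal S\mid\mathcal S\le^{\mathfrak C}\mathcal S_0\}$. This criterion learns $\mathcal S_0$, and it is robust because $\le^{\mathfrak C}$ is transitive. So an epitomizer $\mathcal S_0$ is complete. ∎

We use this theorem without further mention. It shows in particular that epitomizers persist when $\mathfrak C$ is enlarged.

**Definition 3.3.** Let $I=(\mathcal C,\beta,\delta)$ with $\mathcal C\in\{\mathcal P,\mathcal R\}$.

(a) $I$ is *data normal* iff there are $f,d\in\mathcal R$ such that, for $p=\beta(h,g)$ and $i\ge1$, we have $p(i)=h(f(g[i],p[i]))$ and, if $p[i]$ is defined, $d(f(g[i],p[i]))=g(i-1)$.

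(b) $I$ is *computably robust* iff, from programs for $h\in\mathcal C$ and $u,\hat u\in\mathcal R$, one can compute a program for a learner in $\mathcal C$ that learns $\Theta_u(g)$ for each $g\in I(h)$ with $\Theta_{\hat u}(\Theta_u(g))=g$.

(c) $I$ is *presentable* iff there is $r\in\mathcal R$ such that all $\varphi_{r(k)}$ are in $\mathcal C$ and each $I$-learnable set is contained in some $I(\varphi_{r(k)})$.

Parts (a) and (b) follow [4, definition 6.5], with (b) stated for element-wise operators and their inverses. Suppose $u,\hat u\in\mathcal R$ and $\Theta_u$ reduces $\mathcal S$ to $I(h)$ with inverse $\Theta_{\hat u}$. Applying (b) with $u$ and $\hat u$ exchanged gives a learner for $\mathcal S$, which we call the *pull-back* of $h$.

**Lemma 3.4.** *For standard $(\beta,\delta)$ and $\mathcal C\in\{\mathcal P,\mathcal R\}$, the criterion $(\mathcal C,\beta,\delta)$ is data normal and computably robust.*

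*Proof.* Data normality is immediate. Given $u,\hat u$, compute $c$ such that $\varphi_{s(c,q)}(x)=u(x,y)$ if $\varphi_q(x)=y$ and $\hat u(x,u(x,y))=y$, and $\varphi_{s(c,q)}(x)$ diverges otherwise.

The new learner decodes its data by $\hat u$, and decodes a previous conjecture $s(c,q)$ as $q$. It applies $h$ and translates the answer by $s(c,\cdot)$. It leaves $?$ unchanged and answers $?$ on malformed inputs.

If $\Theta_{\hat u}(\Theta_u(g))=g$, its sequence on $\Theta_u(g)$ is a one-to-one renaming of that of $h$ on $g$. Moreover, $\varphi_{s(c,q)}(x)=\Theta_u(g)(x)$ iff $\varphi_q(x)=g(x)$. These two facts preserve every standard $\delta$. ∎

Next we describe the criteria covered by our main theorem.

**Definition 3.5.** A *view of round $i\ge1$* is a pair $(X,Y)$ of finite functions with domains contained in $\{0,\dots,i-1\}$ and $i-1\in\mathrm{dom}(X)$. The values of $X$ are data, and those of $Y$ are conjectures.

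We call $\beta$ a *window operator* iff $p=\beta(h,g)$ satisfies
$$p(i)=h(g|_{D_i},\,p|_{K_i})\qquad(i\ge1),$$
where the argument is a view of round $i$, and $D_i,K_i$ are computed from $i$ and the positions of the mind changes in $p[i]$. We require that either $i-1\in K_i$ always, or $K_i=\emptyset$ always. In the latter case $\beta$ is *oblivious*.

Thus $\mathbf G$ and $\mathbf{Td}$ are oblivious window operators, and $\mathbf{It}$ is a window operator. Other examples let an iterative learner also see its last $k$ data, all its earlier conjectures, or the data that caused its mind changes.

We code a view by listing its values in order, each with the distance from the preceding position. The inputs of $\mathbf G$-, $\mathbf{It}$- and $\mathbf{Td}$-learners then convert to and from views in linear time, and we identify them with views.

**Definition 3.6.** A *recoding* is a $u\in\mathcal R$ such that every $u(x,\cdot)$ is one-to-one. A sequence $p'$ is a *$u$-translate* of a total sequence $p$ iff, for all $i$,

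- $p'(i)=\,?$ iff $p(i)=\,?$;
- $\varphi_{p'(i)}=\Theta_u(\varphi_{p(i)})$;
- $p'(i)=p'(i+1)$ iff $p(i)=p(i+1)$.

The translate is *exact* iff, in addition, $p'(i)=p'(j)\Leftrightarrow p(i)=p(j)$ for all $i,j$.

Let $\delta$ accept only total sequences. It is *transferable* iff $(p,g)\in\delta$ implies $(p',\Theta_u(g))\in\delta$ for all recodings $u$ and all $u$-translates $p'$ of $p$. It is *weakly transferable* iff this holds for exact translates.

This notion is related to Kötzing's pseudo-semantic restrictions [11]. Directly from the definitions, $\mathbf{Ex}$, $\mathbf{Bc}$, their versions with anomalies, $\mathbf{Pcp}$, $\mathbf{Conv}$, $\mathbf{ConvFin}$ and constant bounds on mind changes are transferable. So are intersections of these. Hence every standard $\delta$ other than $\mathbf{Fin}$ is transferable, and $\mathbf{Fin}$ is weakly transferable.

## 4. One learner for total learning

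Attaching a running time to an input is a familiar padding device, and functions that bound running times by their own values appear in Blum & Blum [12]. The difficulty here is that a datum must be recoded without knowledge of the other data. The learner's running time, however, may depend on a conjecture produced from data that it no longer sees. We therefore use clocks that cover entire runs, and pass them on inside conjectures.

**Theorem 4.1 (Epitomization for total learners).** *There is a learner $h_*\in\mathbf{LinF}$ with the following property. Let $I=(\mathcal R,\beta,\delta)$, where $\beta$ is a window operator and $\delta$ is transferable; if $\beta$ is oblivious, weak transferability suffices. Then $I(h_*)$ $\mathfrak C_{\rm ew}^{\mathcal R}$-epitomizes $I$.*

*Moreover, for each $h\in\mathcal R$ there is a single recoding $u$ with $\Theta_u(I(h))\subseteq I(h_*)$ for all such $I$.*

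*Proof.* First we define the recodings. Let $\varphi_a$ be total and $n\ge1$. Put $Q_{n,0}=\{?\}$. For $i\ge1$, let $V_{n,i}$ be the set of all views of round $i$ whose data are at most $n$ and whose conjectures lie in $Q_{n,i-1}$, and put
$$Q_{n,i}=Q_{n,i-1}\cup\varphi_a(V_{n,i}).$$
These sets are finite and can be computed. Both grow with $n$, and $Q_{n,i}$ also grows with $i$. Hence
$$T_a(n)=\max\{\Phi(a,v)\mid 1\le i\le n,\ v\in V_{n,i}\}\tag{4.1}$$
is computable and non-decreasing. Let
$$u_a(x,y)=\langle a,y,1^{T_a(\max(x+1,y))}\rangle.\tag{4.2}$$
This is a recoding, inverted by projection to the second component.

For arbitrary $a$, the same procedure defines $u_a$ as a partial computable function, uniformly in $a$. So there is $c$ such that the programs $[a,q,z]:=s(c,\langle a,q,z\rangle)$ satisfy
$$\varphi_{[a,q,z]}=\Theta_{u_a}(\varphi_q).\tag{4.3}$$

Next we define $h_*$. It expects a view whose data have the form $\langle a,y,1^t\rangle$ and whose conjectures are $?$ or have the form $[a,q,1^t]$. If the entries do not have these forms, it outputs $?$.

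Otherwise it takes $a$ from the last datum, and lets $t$ be the largest clock in any entry. It forms a view $v$ by replacing each datum with its $y$ and each conjecture other than $?$ with its $q$. It then runs $U$ on $(a,v)$ for $t$ steps. If there is no result, or the result is $?$, it outputs $?$. For any other result $q$, it uses the first applicable rule below.

1. If the view has no conjecture entries, output $[a,q,1^0]$.
2. If the last conjecture in the view has the form $[a,q,z]$, repeat it.
3. Otherwise, output $[a,q,1^t]$.

Parsing takes linear time. The machine $U$ is fixed, and $t$ is at most the input length. Hence $h_*\in\mathbf{LinF}$.

Now let $h=\varphi_a\in\mathcal R$, $p=\beta(h,g)$ and $p'=\beta(h_*,\Theta_{u_a}(g))$. We show the following by induction on $j$.

(i) Either $p(j)=p'(j)=\,?$, or $p(j)\ne\,?$ and $p'(j)=[a,p(j),z_j]$ for some clock $z_j$.

(ii) If $\beta$ is not oblivious and $p(j)\neq\,?$, then $z_j=1^{T_a(n_j)}$ for some $n_j$ with $p(j)\in Q_{n_j,j}$.

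(iii) Up to round $j$, the sequences $p$ and $p'$ change in the same rounds.

This is clear for $j=0$. Assume it for all $j<i$. By (iii), both runs use the same $D_i$ and $K_i$. By (i), the view $v$ formed by $h_*$ is the input of $h$ in round $i$.

Let $n$ be the largest of the numbers $\max(j+1,g(j))$ for $j\in D_i$ and the numbers $n_j$ for $j\in K_i$ with $p(j)\ne\,?$. Since $i-1\in D_i$, we have $n\ge i$. Since $T_a$ is non-decreasing, the clock used is $t=T_a(n)$. All data in $v$ are at most $n$, and by (ii) all conjectures in $v$ lie in $Q_{n,i-1}$. Thus $v\in V_{n,i}$. By (4.1) the simulation finishes, and its result is $p(i)\in Q_{n,i}$.

This gives (i). For (ii), take $n_i=n$ under rule 3. Under rule 2 take $n_i=n_{i-1}$, which works because $p(i)=p(i-1)\in Q_{n_{i-1},i-1}$. For (iii), distinct conjectures of $h$ have distinct translations, while equal consecutive ones have equal translations by rule 1 or 2. The induction is complete.

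By (i), (iii) and (4.3), $p'$ is a $u_a$-translate of $p$. If $\beta$ is oblivious, rule 1 makes it exact. Therefore $\Theta_{u_a}(I(h))\subseteq I(h_*)$. As $h_*$ is total, $I(h_*)$ is complete for $I$. ∎

**Corollary 4.2.** *Let $(\beta,\delta)$ be standard and $I=(\mathcal R,\beta,\delta)$. Then $I(h_*)$ $\mathfrak C_{\rm ew}^{\mathcal R}$-epitomizes $I$. In particular, if a $\mathfrak C_{\rm ew}^{\mathcal R}$-robust criterion misses any $I$-learnable set, then it misses this one, which is learnable in linear time.*

*Proof.* Only $(\mathbf{It},\mathbf{Fin})$ is not covered directly. An iterative learner can repeat its first conjecture forever, so this pair has the same learnable sets as $(\mathbf{It},\mathbf{ConvFin})$. The set $I(h_*)$ contains the epitomizer of the latter pair, and so is complete too. ∎

Neither hypothesis of theorem 4.1 can be replaced by data normality and computable robustness. The argument extends the observation of Bārzdiņš & Freivalds [13] that the functions predicted by a total learner lie in a uniformly computable family.

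**Proposition 4.3.** *There are data normal, computably robust criteria of the forms $(\mathcal R,\mathbf G,\delta)$ and $(\mathcal R,\beta,\mathbf{Bc})$ that have no $\mathfrak C_{\rm ew}^{\mathcal P}$-epitomizer.*

*Proof.* For the first criterion, let $\delta$ require $p(i)=g(i)$ for almost all $i$. Call $p(i)$ the prediction of round $i$.

For the second, fix $c$ with $\varphi_{s(c,\langle e,y\rangle)}=\varphi_e$. We say that this program carries the prediction $y\in\mathbb N\cup\{?\}$, and that all other conjectures carry $?$. In round $i+1$, let $\beta$ supply the $\mathbf G$-view if the prediction of round $i$ equals $g(i)$, and the $\mathbf{Td}$-view otherwise.

Both criteria are data normal. For computable robustness, decode data and translate programs as in lemma 3.4. Translate a prediction $y\in\mathbb N$ of round $i$ to $u(i,y)$ if $\hat u(i,u(i,y))=y$, and translate all others to $?$. Exactly the correct predictions remain correct.

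Every finite set $\{g_0,\dots,g_{m-1}\}\subseteq\mathcal R$ is learnable under both criteria. On a full view, follow the first compatible member, if there is one. On any other view of round $i$, follow $g_{i\bmod m}$. Some late prediction is then correct, and from there on the learner sees full views and follows the target.

Suppose that $I(h)$ is complete for one of the criteria, with $h\in\mathcal R$. Let $A\subseteq\mathbb N\setminus\{0\}$ be decidable. Consider the triple of functions that agree with $\chi_A$ on $x\ge1$ and have value $0$, $1$ or $2$ at $0$. Consider also the corresponding triple for $\chi_\emptyset$. Let $\Theta$ reduce their union to $I(h)$. As $\Theta$ and its inverse are element-wise, any $g,g'$ in the union satisfy
$$g(x)=g'(x)\iff\Theta(g)(x)=\Theta(g')(x).\tag{4.4}$$

The image of each triple thus consists of three distinct functions with a common tail on $x\ge1$. For almost all $x$, at least two of the three predictions of round $x$ are correct. This is clear for the first criterion. For the second, two wrong predictions lead to identical views in round $x+1$, hence to the same conjecture for two different functions. Under $\mathbf{Bc}$ this happens only finitely often.

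So the common tail can be computed from three finite initial segments by repeatedly taking the majority prediction, with default $0$. This procedure is total for any three segments of equal length. It therefore defines a uniformly computable family $(w_k)$ depending only on $h$. By (4.4), $A=\{x\ge1\mid w_k(x)\ne w_l(x)\}$ for some $k,l$. Since $A$ was arbitrary, this is a contradiction. ∎

## 5. Existence of strong epitomizers

Call $\mathcal F\supseteq\mathbf{LinF}$ *subrecursive* iff it is contained in a uniformly computable family of total functions and $\mathfrak C_{\rm ew}^{\mathcal F}$ is closed under composition. Examples are $\mathbf{LinF}$, $\mathbf{PF}$ and the primitive recursive functions. The next theorem has an analogue in complexity theory, where complete sets for promise classes are tied to enumerations of machines [14].

**Theorem 5.1.** *Let $I=(\mathcal C,\beta,\delta)$ be data normal and computably robust, with $\mathcal C\in\{\mathcal P,\mathcal R\}$. Let $\mathcal F$ be subrecursive. The following are equivalent.*

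(a) *$I$ has a $\mathfrak C_{\rm ew}^{\mathcal F}$-epitomizer.*

(b) *$I$ is presentable.*

(c) *$I$ has a $\mathfrak C_{\rm bit}$-epitomizer.*

*If $\mathcal C=\mathcal P$, all three hold.*

*Proof.* '(a)⇒(b)': Let $h\in\mathcal C$ learn a complete set. List its pull-backs for all pairs $u,\hat u$ from a uniformly computable family containing $\mathcal F$. Each is admissible, and every learnable set is learned by one of them.

'(b)⇒(c)': Let $r$ present $I$, and let $\tau_k(y)=2^k(2y+1)$. Computable robustness gives, uniformly in $k$, a learner $h_k\in\mathcal C$ for $\{\tau_k\circ g\mid g\in I(\varphi_{r(k)})\}$. The ranges of the $\tau_k$ partition the positive integers. With $d$ from data normality, let
$$H(v)=\begin{cases}h_k(v),&\text{if }d(v)\in\mathrm{range}(\tau_k),\\ ?,&\text{if }d(v)=0.\end{cases}\tag{5.1}$$
Then $H\in\mathcal C$. By induction on the round, $H$ and $h_k$ produce the same sequence on every $\tau_k\circ g$. So $\tau_k$ reduces $I(\varphi_{r(k)})$ to $I(H)$, and halving $k+1$ times inverts it.

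'(c)⇒(a)' follows from $\mathfrak C_{\rm bit}\subseteq\mathfrak C_{\rm ew}^{\mathcal F}$. Finally, for $\mathcal C=\mathcal P$ we may take $r(k)=k$. ∎

For $\mathcal C=\mathcal P$, the construction uses computable robustness only for the maps $\tau_k$. It therefore applies under the hypotheses of [4, theorem 6.6]. The resulting set epitomizes $I$ with respect to every criterion $I'$ for which learnability of $\{2g\mid g\in\mathcal S\}$, and likewise of $\{2g+1\mid g\in\mathcal S\}$, implies that of $\mathcal S$.

The next theorem shows that two maps of this kind are exactly what is needed.

**Theorem 5.2.** *Let $\mathcal F\subseteq\mathcal R$ contain the identity and be closed under composition. The following are equivalent.*

(a) *Every data normal, computably robust criterion with $\mathcal C=\mathcal P$ has a $\mathfrak C_{\rm val}^{\mathcal F}$-epitomizer.*

(b) *$(\mathcal P,\mathbf G,\mathbf{Fin})$ has a $\mathfrak C_{\rm val}^{\mathcal F}$-epitomizer.*

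(c) *There are $u_0,u_1\in\mathcal F$ with disjoint ranges and with left inverses in $\mathcal F$.*

*Proof.* '(a)⇒(b)' follows from lemma 3.4.

'(b)⇒(c)': The constant functions form a finitely learnable set. So do the functions that begin with one or more copies of some $y$ and then stay at $y+1$. Let $u_0$ and $u_1$, respectively, reduce these sets to a complete set $\mathcal S_0$. Every number occurs as a value in both sets, so $u_0$ and $u_1$ have left inverses in $\mathcal F$.

If $z$ lay in both ranges, then $\mathcal S_0$ would contain the constant function $z$ and also non-constant functions beginning with arbitrarily many copies of $z$. A finite learner commits on the constant function after finitely many data, and so fails on one of the others.

'(c)⇒(a)': The maps $\tau_k=u_0^k\circ u_1$ have pairwise disjoint ranges and uniformly computable left inverses in $\mathcal F$. Use the first clause of (5.1), finding $k$ by a search that may diverge. ∎

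## 6. Specific function learning criteria

We now classify the standard pairs.

**Table 1.** Existence (+) and non-existence (−) of $\mathfrak C_{\rm bit}$-epitomizers for total learners.

| row | $\delta$ | **G** | **It** | **Td** |
|---|---|---|---|---|
| 1 | **Bc**, **PcpBc** | + | + | + |
| 2 | **PcpFin**, **PcpConvFin** | + | + | − |
| 3 | **Ex**, **ConvEx**, **ConvBc** | + | − | − |
| 4 | **Fin**, **ConvFin** | + | − | − |
| 5 | **PcpEx**, **PcpConvEx**, **PcpConvBc** | − | − | − |

The negative entries are those in which a learner can be forced to decide any decidable set.

**Lemma 6.1.** *Let $(\beta,\delta)$ have a negative entry, and let $A$ be decidable. There is a set $\mathcal S_A$ of $\{0,1,2\}$-valued functions such that the following hold.*

(a) *$\mathcal S_A$ has a total $(\beta,\delta)$-learner. It has one in $\mathbf{PF}$ if $x\in A$ is decidable in time polynomial in $|x|$. For $\beta=\mathbf G$, time polynomial in $x$ suffices.*

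(b) *For every learner $h$ of $\mathcal S_A$, one of the rules (6.1)–(6.4), with a suitable constant $q$, holds for almost all $x$.*

*Proof.* *Case 1*: $\beta=\mathbf{Td}$ and $\delta\ne\mathbf{Fin}$. Let $\mathcal S_A=\{\chi_A,1-\chi_A\}$. A learner that decides $A$ can output the same correct program on every datum of a target, which gives (a). Each $\delta$ in this case implies $\mathbf{Ex}$. So any learner $h$ has distinct limits on the two functions. With $q$ its limit on $\chi_A$, for almost all $x$,
$$x\in A\iff h(x,1)=q.\tag{6.1}$$

*Case 2*: $(\mathbf{Td},\mathbf{Fin})$, or $\mathbf{It}$ in row 4. Let $g_{n,b}$ have value $1$ at $2n$, value $b$ at $2n+1$, and value $0$ elsewhere. Let
$$\mathcal S_A=\{g_{n,0}\mid n\in A\}\cup\{g_{n,1},g_{n,2}\mid n\notin A\}.$$
For (a), announce $g_{n,0}$ on the datum $(2n,1)$ if $n\in A$, and announce $g_{n,b}$ on $(2n+1,b)$ if $b\ne0$. Otherwise output $?$ for $\mathbf{Td}$, and the previous conjecture for $\mathbf{It}$.

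For (b), we suppress the argument $?$ of an iterative $h$. Every finite run of zeros begins several members of $\mathcal S_A$, so $h(x,0)=\,?$ for all $x$. If $x\notin A$, then $h$ cannot commit on $(2x,1)$, since two targets remain. If $x\in A$, it must commit there, since only zeros follow. Hence
$$x\in A\iff h(2x,1)\ne\,?.\tag{6.2}$$

*Case 3*: $\mathbf{It}$ in rows 3 and 5, or $\mathbf G$ in row 5. Let $\mathcal S_A$ consist of $\chi_A$ and the $\{0,1\}$-valued functions differing from it in exactly one place. For (a), conjecture a fixed program for $\chi_A$ until a difference appears, and a fixed program for that variant afterwards.

For (b), let $q$ be the limit of $h$ on $\chi_A$, and let $x$ lie beyond the point of convergence. On the variant at $x$, the learner must leave $q$ on reading position $x$. For $\mathbf G$ this follows from $\mathbf{Pcp}$. For $\mathbf{It}$, it would otherwise keep $q$ forever. Thus, for $\mathbf{It}$ and $\mathbf G$ respectively,
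$$x\in A\iff h(x,1,q)=q,\tag{6.3}$$
$$x\in A\iff h(\chi_A[x]^\frown1)=q.\tag{6.4}$$
∎

**Theorem 6.2.** *Let $(\beta,\delta)$ be standard, $I=(\mathcal R,\beta,\delta)$, and $\mathcal F$ subrecursive. The following are equivalent.*

(a) *The entry of $(\beta,\delta)$ in table 1 is positive.*

(b) *$\mathfrak S(\mathbf{LinF},\beta,\delta)=\mathfrak S(\mathcal P,\beta,\delta)$.*

(c) *$I$ has a $\mathfrak C_{\rm bit}$-epitomizer.*

(d) *$I$ has a $\mathfrak C_{\rm ew}^{\mathcal F}$-epitomizer.*

(e) *$I$ has a $\mathfrak C_{\rm val}^{\mathcal P}$-epitomizer.*

*Proof.* '(a)⇒(b)': Let $h\in\mathcal P$. In row 1, output $s(c,v)$ on view $v$, where $c$ first computes the current conjecture of $h$ and then runs it. For $\mathbf{It}$, the program $c$ recovers all earlier data by unpacking the nested conjectures in $v$. The functions conjectured are unchanged.

In row 2, for $\mathbf G$ and $\mathbf{It}$, output $s(c,g(0))$ in every round $i\geq1$, where $c$ computes and runs the conjecture of $h$ in round 1.

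For $\mathbf G$ in rows 3 and 4, we use Pitt's delaying technique [7]. In row 4, first make $h$ repeat its first conjecture forever. In round $i$, spend $i$ steps computing $p(1),p(2),\dots$ in turn, reading data as needed. Output the last value obtained, or $?$ if there is none. On a target of $h$ this produces $p\circ\rho$, with $\rho$ non-decreasing and unbounded and $\rho(i)\le i$.

This preserves $\mathbf{Ex}$ and $\mathbf{ConvFin}$. It also preserves $\mathbf{Conv}$: if $p(\rho(i))\ne p(\rho(i+1))$, then $h$ left $p(\rho(i))$ by round $i+1$, so $g[i+1]\not\subseteq\varphi_{p(\rho(i))}$.

'(b)⇒(c)': By (b), $I$ has the same learnable sets as $(\mathcal P,\beta,\delta)$. Apply theorem 5.1.

Clearly (c) implies (d) and (e). It remains to refute both for a negative entry. Each would give a computable list of total learners in which every $\mathcal S_A$ has a learner. For (d), this is theorem 5.1. For (e), a value reduction of $\mathcal S_A$ and its inverse matter on at most three values each. They can therefore be replaced by finite tables, extended by $0$, and we list the pull-backs along all pairs of such tables.

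A learner from the list, a constant $q$, a finite table of initial values and one of (6.1)–(6.4) together define a total decision procedure. By lemma 6.1(b), these procedures decide all decidable sets, a contradiction. ∎

For the 21 negative entries, theorems 5.1 and 6.2 show that total learners are strictly weaker than partial ones. The epitomizers of [4, theorem 6.6] are then not learnable by total learners, whereas corollary 4.2 still applies.

We finish with polynomial time. That consistency can obstruct efficient learning is known from Wiehagen & Zeugmann [15]. The positive part below is a delaying argument, in the spirit of [7,16].

**Theorem 6.3.** *Let $(\beta,\delta)$ be standard and $I=(\mathbf{PF},\beta,\delta)$.*

(a) *$I$ has a $\mathfrak C_{\rm ew}^{\mathbf{LinF}}$-epitomizer iff its entry in table 1 is positive.*

(b) *$I$ has a $\mathfrak C_{\rm ew}^{\mathbf{PF}}$-epitomizer iff it is not one of the three $\mathbf G$-criteria in row 5.*

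*Proof.* For positive entries, theorem 6.2(b),(c) gives a $\mathfrak C_{\rm bit}$-epitomizer. We turn to the negative entries, beginning with non-existence. Suppose a complete set has a learner with running time $O(n^m)$, where $m\ge1$.

Let $\beta\in\{\mathbf{It},\mathbf{Td}\}$, and let reductions take linear time. The pull-backs from lemma 3.4 then run in time $O(n^m)$. By lemma 6.1, every polynomial time decidable set is decidable in time $O(n^m)$. This contradicts the time hierarchy theorem [17].

Let $\beta=\mathbf G$ in row 5, and let reductions take polynomial time. A binary sequence of length at most $x+1$ is recoded in time $x(\log x)^{O(1)}$. So a pull-back takes time $O(x^{m+1})$ on it. Iterating (6.4) decides $x\in A$ in time $O(x^{m+2})$, for every $A$ decidable in time polynomial in $x$. This again contradicts [17]. It excludes linear time reductions as well, so (a) is proved.

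It remains to construct polynomial time complete sets. In each case we give a fixed learner $H\in\mathbf{PF}$ and, for each polynomial time program $a$, a recoding $u\in\mathbf{PF}$ with $\Theta_u(I(\varphi_a))\subseteq I(H)$. A projection inverts $u$. Write $h=\varphi_a$.

*Case 1*: $\mathbf{Td}$, or $\mathbf{It}$ in row 4. Let $u(x,y)=\langle a,y,q\rangle$, where $q$ is $h(x,y)$ or $h(x,y,?)$, respectively. On this datum, $H$ outputs $?$ if $q=\,?$, and otherwise a program $s(c,\langle a,q\rangle)$ for $\Theta_u(\varphi_q)$. For $\mathbf{It}$, it instead repeats its previous conjecture if that is not $?$.

For $\mathbf{Td}$ this produces an exact translate. For $\mathbf{It}$ it translates the first conjecture of $h$ and keeps it. Both are successful.

*Case 2*: $\mathbf{It}$ in rows 3 and 5. Choose $k$ such that, with $t(x,y)=(|x|+|y|+2)^k$,
$$\Phi(a,(x,y,q))\le\max\{t(x,y),(|q|+2)^k\}\quad\text{for all }x,y,q.\tag{6.5}$$
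Let $u(x,y)=\langle a,k,y,1^{t(x,y)}\rangle$. An *attempt* at $(x,y)$ from $(q,z)$ runs $U$ on $(a,(x,y,q))$ for $\max\{t(x,y),z\}$ steps. We say that $(x,y)$ *confirms* $(q,z)$ iff this attempt returns $q$.

A conjecture of $H$ records, by means of $s$, the following: $a$ and $k$; a conjecture $q$ of $h$; a unary counter $z$; a queue $B$ of recoded data with their positions; and the round in which it was issued. Initially $q=\,?$, $z=0$ and $B$ is empty.

A round $i>1$ is *idle* iff $B$ is empty and the new datum confirms $(q,z)$. Then $H$ repeats its conjecture. All other rounds are *busy*. In a busy round, $H$ does the following.

1. Append the new datum to $B$, and increase $z$ by one.
2. Twice, if $B$ is non-empty, make an attempt at its oldest entry. If the attempt finishes, delete the entry and replace $q$ with the result.
3. Issue a conjecture recording the new state.

A conjecture issued in round $i$, with a queue of length $\ell$, computes on input $x$

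- $u(x,\varphi_q(x))$, if $x<i-\ell$;
- the queued datum for position $x$, if $i-\ell\le x<i$;
- $u(x,\varphi_q(x))$, if $x\ge i$, $\ell=0$ and $(x,\varphi_q(x))$ confirms $(q,z)$.

It diverges in all other cases. On malformed inputs $H$ outputs $?$. It reads every clock in unary from its input, so $H\in\mathbf{PF}$.

Let $g\in I(h)$ and $p=\mathbf{It}(h,g)$, and run $H$ on $\Theta_u(g)$. By induction, after any round $i$ the queue holds the last $\ell$ data, for some $\ell$, and $q=p(i-\ell)$.

Regarding $\mathbf{Ex}$: Suppose infinitely many rounds are busy. Then $z$ grows without bound. As $p$ takes only finitely many values, (6.5) shows that eventually every attempt finishes. From then on, a non-empty queue gets shorter in each round, and an empty one stays empty. Once the queue is empty and $p$ has converged, every round is idle, a contradiction.

So $H$ reaches a final state with an empty queue, and all later data confirm it. Its $q$ is the limit of $p$, and its conjecture computes $\Theta_u(g)$.

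Regarding $\mathbf{Conv}$: Suppose round $x+1>1$ is busy. Then the queue was non-empty, or $(x,g(x))$ did not confirm $(q,z)$. So the previous conjecture either diverges at $x$, or gives $u(x,\varphi_q(x))$ with $\varphi_q(x)\ne g(x)$. The mind change is justified in both cases, as is the initial change from $?$.

Regarding $\mathbf{Pcp}$: Suppose $(p,g)\in\mathbf{Pcp}$. A conjecture issued in round $i$ is correct below $i-\ell$, because $q=p(i-\ell)$. The queue supplies the other values below $i$. In an idle round $x+1$ we have $q=p(x+1)$, so $\varphi_q(x)=g(x)$. Since this datum confirms $(q,z)$, the retained conjecture is correct at $x$ as well.

Hence $\Theta_u(g)\in I(H)$. ∎
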